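# CLASSES OF SETS WITH NO DONSKER COPY

Claude

*Autonomous unpublished manuscript*

For every $a>0$ we construct a countable class of subsets of $[0,1]$, with $L_1$ metric entropy $O(r^{-a})$, such that in every bi-Lipschitz copy of it in any $L_1$ space the expected uniform deviation of the empirical measure is at least a negative power of $\ln n$. Consequently there is a sample continuous set-indexed Brownian bridge which is not the limit of any empirical process indexed by sets, even up to equivalence of increments. In the other direction, every countable totally bounded class of sets has an almost isometric copy satisfying the uniform law of large numbers. If its entropy is $O(\ln^p(1/r))$ with $p<2$, the copy can be taken to be a Donsker class.

*AMS subject classifications.* Primary 60F17, 60B12; secondary 46B85, 60G15.
*Key words and phrases.* Empirical processes, Donsker classes, pregaussian classes, metric entropy, bi-Lipschitz embeddings.

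## 1. Introduction.

Let $\mathscr C$ be a countable class of measurable sets in a probability space $(S,\mathscr S,P)$, with the distance $d(A,B)=P(A\,\Delta\,B)$, and let $P_n$ be the empirical measure of $n$ independent observations. Giné and Zinn (1984, Theorem 5.7) proved that $\mathscr C$ satisfies the central limit theorem (CLT), that is, is a Donsker class, if and only if it is pregaussian and a certain random entropy is small. By Talagrand (1988), the second condition may be replaced by the following one: the logarithm of the number of traces of $\mathscr C$ on the sample is $o(n^{1/2})$ in probability.

The first condition depends only on the bi-Lipschitz type of $(\mathscr C,d)$, by Gaussian comparison. The second concerns the way the sets lie in $S$. Pregaussian families which fail the CLT have been known since Strassen and Dudley (1969); see Nickl (2006) for natural classes of functions of this kind. Such examples show that one particular family fails, and the fault need not lie in its distances. The finite subsets of $[0,1]$, for instance, are all at distance zero from each other.

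One could therefore hope to remove the second condition by redrawing the sets on another probability space, keeping their distances up to a constant factor. The Gaussian processes which occur as limits for classes of sets would then be, up to equivalence, all the sample continuous set-indexed Brownian bridges. In this article we show that this is false by a wide margin, although the corresponding statement for the law of large numbers is true.

Call a family $\mathscr F=\{f_A:A\in\mathscr C\}$ of integrable functions on a probability space $(\Omega,Q)$ a *$\kappa$-copy* of $\mathscr C$ if

$$\kappa^{-1}d(A,B)\le Q|f_A-f_B|\le \kappa\, d(A,B),\qquad A,B\in\mathscr C. \tag{1.1}$$

Our main result (Theorem 4.1) gives, for each $a>0$, a class with entropy $O(r^{-a})$ and a number $\gamma$ such that every $\kappa$-copy satisfies

$$E\|Q_n-Q\|_{\mathscr F}\ge(\kappa\ln n)^{-\gamma}\qquad\text{for all large } n. \tag{1.2}$$

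For $a<1$ this class is pregaussian. Yet no copy of it, by sets or by functions, bounded or not, converges at any polynomial rate. The CLT still fails if (1.1) is weakened to Hölder bounds with exponents close to 1 (Corollary 4.2). Whereas Theorem 7.4 of Giné and Zinn deduces the CLT for bounded processes from a bound on the first moments of their increments, here the first moments of the increments rule it out.

Section 2 constructs a finite subset of $\ell_1^M$ with small entropy, and Section 3 proves a lower bound for all its copies. The proof has three steps. First, the lower bound in (1.1) forces many points $\omega$ of the new sample space to respond to one particular coordinate $\xi(\omega)\le M$. Next, the upper bound carries this response along a chain of overlapping events whose probabilities decrease exponentially. Finally, the last event of the chain is so rare that it can depend on many parameters at little cost in entropy, and these parameters can be fitted to a whole sample. Section 4 assembles the finite sets into one class.

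Section 5 shows the limits of the phenomenon. Every countable totally bounded class has $\kappa$-copies by sets, with $\kappa$ arbitrarily close to 1, which satisfy the law of large numbers. If the entropy is $O(\ln^p(1/r))$, $p<2$, they can be chosen to satisfy the CLT (Theorem 5.1). If it is $O(r^{-a})$ with $a(1+a)<1$, a Hölder distortion of exponent $1/(1+a)$ restores the CLT (Proposition 5.3).

We know of no earlier example of a pregaussian class of sets without a Donsker copy. The closest results come from the geometry of $L_1$. Figiel, Johnson and Schechtman (1991) showed that well bounded linear factorizations through $L_1$ of the natural embeddings of $\ell_2^k$ must preserve exponentially large copies of $\ell_1$. This suggested our use of exponentially many almost orthogonal vectors. Brinkman and Charikar (2005) bound from below the dimension of all bi-Lipschitz copies of certain subsets of $\ell_1$. Their examples have polynomial covering numbers, so by Theorem 5.1 the present obstruction is a different one. Other borrowed devices are credited where they are used.

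## 2. Preliminaries.

**(a) Notation and known facts.** We write $Qf=\int f\,dQ$ and $\|Q_n-Q\|_{\mathscr F}=\sup_{f\in\mathscr F}|Q_nf-Qf|$. All classes are countable. A *copy* is a $\kappa$-copy for some $\kappa$, and it is a copy *by sets* if the $f_A$ are indicators. $N(r,\mathscr C)$ is the least number of closed $d$-balls of radius $r$ covering $\mathscr C$. $N_I(r,\mathscr C)$ is the least number of *brackets* $\{A:B\subset A\subset B'\}$ of *width* $P(B'\setminus B)\le r$ covering $\mathscr C$. We use the following facts.

1. If $\int_0^1(\ln N(r^2,\mathscr C))^{1/2}dr<\infty$, then $\mathscr C$ is pregaussian (Dudley, 1967). If this holds with $N_I$ in place of $N$, then $\mathscr C$ is Donsker (Dudley, 1978, Theorem 5.1).
2. If $N_I(r,\mathscr C)<\infty$ for all $r>0$, then $\|P_n-P\|_{\mathscr C}\to0$ a.s. (van der Vaart and Wellner, 1996, Theorem 2.4.1).
3. If $\mathscr F$ is $Q$-Donsker, then $\sup_n n^{1/2}E\|Q_n-Q\|_{\mathscr F}<\infty$ (ibid., Lemma 2.3.11).

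In the rest of this section and in Section 3, $c$ and $C$ denote positive absolute constants. The integer $L$ exceeds a large absolute constant, and $K,n$ are integers with

$$L\le K\le 2^L,\qquad 2\le n\le 2^L.$$

We put

$$M=2^{20L},\qquad k=K^{14},\qquad \varepsilon=K^{-6},\qquad h=K^{-20},$$

and fix $0<\tau\le 1/M$. Note that $\tau\le h$ and $hk=\varepsilon$.

**(b) A function on the torus.** Let $J_0,\dots,J_L$ be disjoint sets of positive integers with $\#J_\ell=\ell$, and let $J$ be their union. Pass from $J_\ell$ to $J_{\ell+1}$ in $2\ell+1$ steps, alternately inserting an element of $J_{\ell+1}$ and deleting an element of $J_\ell$. This gives a sequence

$$W_0=\emptyset,\ W_1,\ \dots,\ W_{L^2},\qquad W_{\ell^2}=J_\ell,$$

in which consecutive sets differ by one element. We call $W_1,\dots,W_{L^2}$ *windows*. At most $2\ell$ windows have size $\ell$. At most $4\ell$ windows meet $J_\ell$, and their sizes lie between $\ell-1$ and $\ell+1$.

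Let $\mathbb T=\mathbb R/\mathbb Z$ and $I=[0,\frac12)$. Integrals over tori are taken with respect to Haar probability measure. Choose $\theta\in C^1(\mathbb T)$ with

$$1_I\le\theta\le1,\qquad \int\theta\le\tfrac12(1+1/L),\qquad\int|\theta'|=2,\qquad|\theta'|\le CL.$$

For $z\in\mathbb T^J$ set $\theta_s(z)=\prod_{i\in W_s}\theta(z_i)$ and

$$\psi=1-\prod_{s=1}^{L^2}(1-\theta_s),\qquad\psi^-=1-\prod_{s=1}^{(L-1)^2}(1-\theta_s).$$

Then $0\le\psi^-\le\psi\le1$, and $\psi^-$ does not depend on the coordinates in $J_L$. Also,

$$\psi(z)=1\quad\text{if } z_i\in I\text{ for all } i \text{ in some window.}\tag{2.1}$$

**2.1. LEMMA.**

(i) *$\int|\partial_i\psi|\le CL2^{-\ell}$ for $i\in J_\ell$, and $|\partial_i\psi|,|\partial_i\psi^-|\le CL^2$ for all $i$.*

(ii) *$\int(\psi-\psi^-)\le CL2^{-L}$.*

(iii) *$\alpha:=\int(1-\psi)\ge c$.*

PROOF. For $j\le L$ we have $(\int\theta)^j\le e2^{-j}$. Both $|\partial_i\psi|$ and $|\partial_i\psi^-|$ are at most $\sum_{s:i\in W_s}|\partial_i\theta_s|$, and $\psi-\psi^-\le\sum_{s>(L-1)^2}\theta_s$. The counts of windows given above now yield (i) and (ii).

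The functions $1-\theta_s$ are nonnegative nonincreasing functions of the independent variables $\theta(z_i)$. The expectation of their product is therefore at least the product of their expectations (Harris, 1960). Hence $\alpha\ge\prod_{\ell\ge1}(1-(3/4)^\ell)^{2\ell}>0$. □

**(c) A finite subset of $\ell_1^M$.** Put $k_i=nk$ for $i\in J_L$, and $k_i=k$ for the other $i\in J\cup\{0\}$. Let $\mathbb W=\prod_{i\in J}\mathbb T^{k_i}$. Given vectors $b_{i,y}\in\{-1,1\}^{k_i}$ and phases $\zeta_{i,y}\in\mathbb T$, $1\le y\le M$, define

$$z^y(w)=\big(\langle w_i,b_{i,y}\rangle+\zeta_{i,y}\big)_{i\in J}\in\mathbb T^J,\qquad w\in\mathbb W.$$

Since $nk\le2^{15L}$, Lemma 2.1 shows that $\psi(z^y(w))$ and $\psi^-(z^y(w))$ are Lipschitz in $w$, for the maximum distance, with constant $CL^42^{15L}$.

**2.2. LEMMA.** *The vectors and phases can be chosen so that:*

(i) *$|\langle b_{i,x},b_{i,y}\rangle|\le\varepsilon k_i$ for $x\ne y$ and $i\in J\cup\{0\}$;*

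(ii) *for each $i\in J_L$, any $n$ of the vectors $b_{i,y}$ are linearly independent;*

(iii) *$M^{-1}\sum_y(\psi-\psi^-)(z^y(w))\le CL2^{-L}$ for every $w\in\mathbb W$.*

PROOF. Choose them independently and uniformly. By Hoeffding's inequality, (i) fails with probability at most $2(L^2+1)M^2e^{-K^2/2}$. A subspace of dimension at most $n$ contains at most $2^n$ sign vectors, so (ii) fails with probability at most $LM^nn2^{n-nk}$.

It suffices to check (iii) on a grid of mesh $2^{-17L}$, which has at most $\exp(17L^32^{15L})$ points. For fixed $w$ the $z^y(w)$ are independent and uniform. The average in (iii) thus exceeds $\int(\psi-\psi^-)+2^{-L}$ with probability at most $\exp(-2M4^{-L})=\exp(-2\cdot2^{18L})$. All three failure probabilities tend to zero as $L\to\infty$, uniformly in $K$ and $n$. □

Fix such a choice. Under Haar measure on $\mathbb W$, each $z^y$ is uniform on $\mathbb T^J$. Linearly independent integer vectors define a surjective homomorphism of tori, which preserves Haar measure. So by (ii) the events

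$$E_y=\{w:z_i^y(w)\in I\text{ for all } i\in J_L\}\tag{2.2}$$

are $n$-wise independent, each of probability $2^{-L}$.

Let $e_y=k^{-1/2}b_{0,y}$, a unit vector of $\mathbb R^k$. Give $\mathbb R^M$ the norm $\|f\|=M^{-1}\sum_y|f(y)|$, and define

$$f_{v,w}(y)=\langle v,e_y\rangle+h\,\psi(z^y(w)),\qquad v\in\mathbb R^k,\ w\in\mathbb W.$$

**2.3. DEFINITION.** $\mathscr G=\mathscr G(L,K,n,\tau)$ is the set of all $g\in(\tau\mathbb Z)^M$ such that $\max_y|g(y)-f_{v,w}(y)|\le\tau$ for some $v\in[-33K,33K]^k$ and $w\in\mathbb W$.

Every $g\in\mathscr G$ satisfies $\max_y|g(y)|\le34K^8$. In particular $\mathscr G$ is finite.

**2.4. LEMMA.** *For the norm $\|\cdot\|$,*

$$\ln N(r,\mathscr G)\le\begin{cases}K^{18},& r\ge2^{-L/2},\\ CnK^{16}\ln(1/r),&4\tau\le r<2^{-L/2},\\ CM+CnK^{16}\ln(1/\tau),& r<4\tau.\end{cases}$$

PROOF. The map $(v,w)\mapsto f_{v,w}$ is $2^{16L}$-Lipschitz for the maximum distances. It has at most $2nK^{16}$ real parameters, each in an interval of length at most $66K$. So for $r\le2^{-L/2}$ there is a grid of at most $\exp(CnK^{16}\ln(1/r))$ parameters whose images approximate every $f_{v,w}$ uniformly within $r/4$. If $r\ge4\tau$ they approximate every $g\in\mathscr G$ within $r/2$, which gives the second bound. For $r=4\tau$, each image is within uniform distance $2\tau$ of at most $5^M$ lattice points, which gives the third.

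For the first bound take $r=2^{-L/2}$ and replace $\psi$ by $\psi^-$. By Lemma 2.2(iii) this moves $f_{v,w}$ by at most $CL2^{-L}$ in norm. At most $2K^{16}$ parameters remain, and $CK^{16}L\le K^{18}$. □

## 3. The lower bound for the finite set.

**3.1. THEOREM.** *Let $Y_g$, $g\in\mathscr G$, be integrable functions on a probability space $(\Omega,Q)$ such that*

$$\|g-g'\|\le Q|Y_g-Y_{g'}|\le K\|g-g'\|,\qquad g,g'\in\mathscr G.\tag{3.1}$$

*Then $E\max_{g\in\mathscr G}|(Q_n-Q)Y_g|\ge K^{-22}$.*

The proof uses two lemmas about a smooth interpolation of $Y$. Let $\chi(s)=1-3s^2+2|s|^3$ for $|s|\le1$, and $\chi(s)=0$ otherwise. Then $\chi$ is $C^1$ and nonnegative, $|\chi'|\le3/2$, and $\chi(s)+\chi(s-1)=1$ on $[0,1]$. Put

$$\phi(f)=\sum_{g\in\mathscr G}Y_g\prod_{y=1}^M\chi\Big(\frac{f(y)-g(y)}\tau\Big),\qquad f\in\mathbb R^M.$$

Here and below we usually suppress the dependence on $\omega\in\Omega$.

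Let $f,f'$ be of the form $f_{v,w}$ with $v\in[-33K,33K]^k$. Then $\phi(f)$ is a convex combination of the $Y_g$ with $g$ uniformly within $\tau$ of $f$. Also $\partial_y\phi(f)$ is a number of modulus at most $3/(2\tau)$ times a convex combination of differences $Y_g-Y_{g'}$ with $\|g-g'\|=\tau/M$. Hence (3.1) gives

$$Q|\partial_y\phi(f)|\le2K/M,\qquad\|f-f'\|-1\le Q|\phi(f)-\phi(f')|\le K(\|f-f'\|+2\tau).\tag{3.2}$$

Let $\rho$ be the $k$-fold product of a fixed even $C^1$ probability density supported in $[-1,1]$, so that $\int|\nabla\rho|\le Ck$. Define

$$\Phi(v,w)=\int\phi(f_{v+v',w})\rho(v')\,dv',\qquad u_y(v,w)=\int(\partial_y\phi)(f_{v+v',w})\rho(v')\,dv'.$$

By the chain rule,

$$\nabla_v\Phi=\sum_yu_ye_y,\qquad\nabla_{w_i}\Phi=h\sum_yu_y\,\partial_i\psi(z^y(w))\,b_{i,y}.\tag{3.3}$$

For $v\in[-32K,32K]^k$, (3.2) and the bound $\int\langle v',e_y\rangle^2\rho(v')dv'\le1$ yield

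$$Q|u_y(v,w)|\le\frac{2K}M,\qquad Q|\Phi(v,w)-\phi(f_{v,w})|\le2K,\qquad Q|\Phi(v,w)-\Phi(v,0)|\le3Kh.\tag{3.4}$$

The first lemma attaches a coordinate to each point of $\Omega$. It is in the spirit of the fact that a Boolean function of small total influence depends mainly on few coordinates (Friedgut, 1998). Its proof begins with a version for the cube of the rotation argument of Maurey and Pisier (Pisier, 1986).

**3.2. LEMMA.** *After replacing $Y$ by $-Y$ if necessary, there exist $v_0\in[-32K,32K]^k$, a measurable map $\xi:\Omega\to\{1,\dots,M\}$ and a measurable set $G\subset\Omega$ such that $u_*:=u_\xi(v_0,0)$ satisfies*

$$Q(u_*1_G)\ge\frac1{800K},\qquad\pi_x:=Q(G\cap\{\xi=x\})\le2^{-17L}\quad\text{for all } x,\tag{3.5}$$

$$Q|u_\xi(v_0,w)-u_*|\le CK\varepsilon\quad\text{for all } w\in\mathbb W.\tag{3.6}$$

PROOF. Let $R=32K$ and let $V$ be uniform on $[-R,R]^k$. By the inequalities of Jensen and Khinchine,

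$$E\|f_{V,0}-f_{-V,0}\|=2E|\langle V,e_1\rangle|\ge R/2.$$

So by (3.2) and (3.4),

$$EQ|\Phi(V,0)-\Phi(-V,0)|\ge R/2-1-4K\ge R/4.$$

Let each coordinate of $V$ move at unit speed, with an independent random initial direction and with reflection at $\pm R$. At each time the position is uniform and the velocity is an independent uniform sign vector. At time $2R$ the position is $-V$. The left side above is therefore at most $2R\,EQ|\nabla_v\Phi(V,0)|$, where $|\cdot|$ is the Euclidean norm. Choose $v_0$ with $Q|\nabla_v\Phi(v_0,0)|\ge1/8$.

Let $\xi$ be the first $y$ maximizing $|u_y(v_0,0)|$, and let $U=\sum_y|u_y(v_0,0)|$, so that $QU\le2K$. By (3.3) and Lemma 2.2(i),

$$|\nabla_v\Phi(v_0,0)|^2\le U(|u_*|+\varepsilon U).$$

The Cauchy–Schwarz inequality gives $1/64\le2K(Q|u_*|+2K\varepsilon)$, whence $Q|u_*|\ge1/(200K)$. Changing the sign of $Y$ if necessary, $Q\max(u_*,0)\ge1/(400K)$. Take $G=\{u_*\ge1/(800K)\}$. The first part of (3.5) follows, and so does the second, since

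$$\pi_x\le800K\,Q|u_x(v_0,0)|\le1600K^2/M\le2^{-17L}.$$

Finally, $\nabla_v\Phi(v,w)=-\int\phi(f_{v+v',w})\nabla\rho(v')dv'$, so by (3.2)

$$Q|\nabla_v\Phi(v_0,w)-\nabla_v\Phi(v_0,0)|\le3Kh\cdot Ck\le CK\varepsilon.$$

At every point, $\max_x|u_x-\langle\nabla_v\Phi,e_x\rangle|\le\varepsilon\sum_y|u_y|$. Using this at $(v_0,w)$ and at $(v_0,0)$ gives (3.6). □

From now on $v=v_0$ is omitted from the notation. For $0\le s\le L^2$, let $\bar\Phi_s(\omega)$ be the average of $\Phi(w)(\omega)$ over the set

$$\{w\in\mathbb W: z_i^{\xi(\omega)}(w)\in I\text{ for all } i\in W_s\}.$$

Thus $\bar\Phi_0$ is the average over $\mathbb W$, and $\bar\Phi_{L^2}$ is the average over $E_{\xi(\omega)}$. Although this last event has probability $2^{-L}$, the error in the next lemma is only polynomial in $L$.

**3.3. LEMMA.** *$Q|\bar\Phi_{L^2}-\bar\Phi_0-\alpha hu_*|\le CL^3Kh\varepsilon$. Consequently*

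$$Q\big(1_G(\bar\Phi_{L^2}-\bar\Phi_0)\big)\ge ch/K.\tag{3.7}$$

PROOF. Fix $s\ge1$. The sets $W_{s-1}$ and $W_s$ are, in some order, $W$ and $W\cup\{i\}$, where $i\in J_\ell\setminus W$ and $\#W\le\ell$ for some $\ell$. Fix $\omega$, put $x=\xi(\omega)$, and let $B\supset B'$ be the subsets of $\mathbb W$ corresponding to $W$ and $W\cup\{i\}$.

Let $T_t$ be the translation of $\mathbb W$ which adds $tb_{i,x}/k_i$ to $w_i$. It adds $t$ to $z^x_i$ and fixes the other coordinates of $z^x$. So $T_tB=B$ and $T_{1/2}B'=B\setminus B'$. Since $B$ has measure $2^{-\#W}$, the average of $\Phi$ over $B$ minus its average over $B'$ is $2^{\#W}\int_{B'}(\Phi\circ T_{1/2}-\Phi)$. By (3.3) this equals

$$2^{\#W}h\sum_y\frac{\langle b_{i,x},b_{i,y}\rangle}{k_i}\int_0^{1/2}\!\!\int_{T_tB'}u_y(w)\,\partial_i\psi(z^y(w))\,dw\,dt.\tag{3.8}$$

The terms with $y\ne x$ contribute, in absolute value, at most

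$$2^{\#W}h\varepsilon\sum_{y=1}^M\int_{\mathbb W}|u_y(w)|\,|\partial_i\psi(z^y(w))|\,dw.$$

This bound no longer involves $x$. By (3.4) and Lemma 2.1(i), its $Q$-integral is at most

$$2^\ell h\varepsilon\cdot2K\cdot CL2^{-\ell}\le CLKh\varepsilon.$$

Now consider the term $y=x$. If $s\ge2$, then $W$ is a window. By (2.1), $\psi$ attains its maximum at $z^x(w)$ for every $w\in B$, so this term vanishes. Hence

$$Q|\bar\Phi_s-\bar\Phi_{s-1}|\le CLKh\varepsilon,\qquad s\ge2.$$

If $s=1$, then $W=\emptyset$ and (3.8) equals $\bar\Phi_0-\bar\Phi_1$. Replace $u_x(w)$ by $u_*$ in the term $y=x$. The error is at most $CL^2h\int_{\mathbb W}|u_\xi(w)-u_*|dw$, whose $Q$-integral is at most $CL^2Kh\varepsilon$ by (3.6). Since $\psi(z^x)=1$ on $B'$, the term becomes

$$hu_*\int_{B'}\big(\psi(z^x(T_{1/2}w))-1\big)dw=-hu_*\int_{\mathbb W\setminus B'}\big(1-\psi(z^x(w))\big)dw=-\alpha hu_*.$$

Summing over the $L^2$ values of $s$ proves the first assertion. As $L^3K\varepsilon\le K^{-2}$, (3.7) follows from (3.5) and Lemma 2.1(iii). □

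PROOF OF THEOREM 3.1. We choose $w$ at random, conditioned on the events $E_{\xi(\omega_j)}$ of those sample points $\omega_j$ which fall in $G$. Define

$$p_w(\omega)=2^L1_{E_{\xi(\omega)}}(w)\quad(\omega\in G),\qquad p_w(\omega)=1\quad(\omega\notin G).$$

Then $Z(w):=Qp_w=1+\sum_x\pi_x(2^L1_{E_x}(w)-1)$. Pairwise independence and (3.5) give

$$\int(Z-1)^2dw\le2^L\sum_x\pi_x^2\le2^{-16L}.$$

So the complement of $\Theta=\{w:|Z(w)-1|\le2^{-5L}\}$ has measure at most $2^{-6L}$.

Put $\Psi(w)=\Phi(w)-\Phi(0)-Q(\Phi(w)-\Phi(0))$. By (3.4),

$$Q|p_w\Psi(w)|\le6Kh2^L.\tag{3.9}$$

By Fubini's theorem and (3.7),

$$\begin{aligned}\int Q(p_w\Psi(w))dw&=Q\big(1_G(\bar\Phi_{L^2}-\bar\Phi_0)\big)+\int(1-Z(w))\,Q(\Phi(w)-\Phi(0))\,dw\\&\ge ch/K-3Kh2^{-8L}.\end{aligned}\tag{3.10}$$

Let $\omega_1,\dots,\omega_n$ be the sample, and write $D=\max_g|(Q_n-Q)Y_g|$. Each $\Phi(w)$ is a convex combination of the $Y_g$ with coefficients not depending on $\omega$. Hence $Q_n\Psi(w)\le2D$.

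Let $\Gamma$ be the event that the values $\xi(\omega_j)$, for those $j$ with $\omega_j\in G$, are distinct. On $\Gamma$, the $n$-wise independence of the events (2.2) gives $\int\prod_jp_w(\omega_j)dw=1$. Therefore

$$2D\ge1_\Gamma\int_\Theta Q_n\Psi(w)\prod_{j=1}^np_w(\omega_j)\,dw.$$

Taking expectations and using symmetry in $\omega_1,\dots,\omega_n$,

$$2ED\ge\int_\Theta Q\big(p_w\Psi(w)F_w\big)dw,\qquad F_w(\omega_1):=E\Big[1_\Gamma\prod_{j\ge2}p_w(\omega_j)\,\Big|\,\omega_1\Big].$$

In $F_w$, integrate out $\omega_n,\dots,\omega_2$ in turn. Each time $\Gamma$ excludes at most $n$ of the sets $G\cap\{\xi=x\}$, so the integration produces a factor between $Z(w)-n2^L2^{-17L}$ and $Z(w)$. Since $n\le2^L$, it follows that $|F_w-1|\le C2^{-4L}$ for $w\in\Theta$. With (3.9) and (3.10) we obtain

$$2ED\ge ch/K-CKh2^{-3L}.$$

As $K^2\le2^{2L}$ and $L$ is large, $ED\ge ch/(4K)\ge K^{-22}$. □

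## 4. Classes of sets with no Donsker copy.

In this section $P$ is Lebesgue measure on $[0,1]$.

**4.1. THEOREM.** *For every $a>0$ there exist a countable class $\mathscr C$ of finite unions of intervals in $[0,1]$, and constants $\gamma,n_0$, with the following properties.*

(i) *$\ln N(r,\mathscr C)=O(r^{-a})$ as $r\to0$.*

(ii) *Let $n\ge n_0$ and $1\le\kappa\le n$. Let $\mathscr F=\{f_A:A\in\mathscr C\}$ be integrable functions on any probability space $(\Omega,Q)$ which satisfy (1.1) for all pairs with $d(A,B)\ge n^{-\gamma}$. Then*

$$E\|Q_n-Q\|_{\mathscr F}\ge(\kappa\ln n)^{-\gamma}.$$

PROOF. We first turn a set $\mathscr G$ into a class of sets. Given $q>0$, equip $\{1,\dots,M\}\times[-34K^8,34K^8]$ with $q/M$ times the product of counting and Lebesgue measures. Its total mass is $68K^8q$, and we identify it with an interval of that length. The sets

$$A_g=\{(y,s):\min(0,g(y))\le s<\max(0,g(y))\},\qquad g\in\mathscr G,$$

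satisfy $d(A_g,A_{g'})=q\|g-g'\|$. We call this family a *piece*.

Choose an integer $m\ge1/a$. For each large integer $j$ put $L=4mj$. For each integer $K\in[L,2^L]$ form the piece given by

$$\mathscr G(L,K,2^j,M^{-2m}),\qquad q=K^{-40m}.$$

Each $K$ occurs for at most $K$ values of $j$, and only large $K$ occur. So the pieces fit in disjoint subintervals of $[0,\frac12]$. Let $\mathscr C$ consist of all their sets, together with $\emptyset$.

To prove (i), fix $0<r<1$. A piece with $34K^8q\le r$ lies within $r$ of $\emptyset$. The other pieces satisfy $K^{20}\le r^{-1/m}$, so there are at most $r^{-1/m}$ of them. Apply Lemma 2.4 to each of them at radius $r/q$.

- If $r/q\ge2^{-L/2}$, the bound is $K^{18}\le r^{-1/m}$.
- If $4\tau\le r/q<2^{-L/2}$, then $r^{-1/m}\ge K^{40}4^j$, and the bound is at most $Cr^{-1/(2m)}\ln(1/r)$.
- If $r/q<4\tau$, then $r^{-1/m}\ge K^{40}M^2/4$, and the bound is at most $CmK^{16}M^2$.

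Thus $\ln N(r,\mathscr C)=O(r^{-1/m})$.

To prove (ii), take $\gamma=800m^2$, $j=\lceil\log_2n\rceil$ and $K=\max(L,\lceil\kappa^2\rceil)\le2^L$. Distinct sets of the corresponding piece are at distance at least

$$q\tau/M\ge2^{-100mL}\ge n^{-\gamma}.$$

Hence $Y_g=\kappa q^{-1}f_{A_g}$ satisfies (3.1). By Jensen's inequality $E\|Q_n-Q\|_{\mathscr F}$ is nonincreasing in $n$, so Theorem 3.1 gives

$$E\|Q_n-Q\|_{\mathscr F}\ge E\|Q_{2^j}-Q\|_{\mathscr F}\ge\kappa^{-1}K^{-40m-22}.$$

For large $n$ we have $K\le(\kappa\ln n)^2$, and (ii) follows. □

Write $G_P$ for the $P$-Brownian bridge, the centered Gaussian process with covariance $P(A\cap B)-P(A)P(B)$.

**4.2. COROLLARY.** *For $a<1$ the class $\mathscr C$ of Theorem 4.1 is pregaussian, and the following hold.*

(i) *No copy of $\mathscr C$ is Donsker. More generally, there is $\eta>0$ such that no family satisfying*

$$C_0^{-1}d(A,B)^{1+\eta}\le Q|f_A-f_B|\le C_0\,d(A,B)^{1-\eta},\qquad A,B\in\mathscr C,$$

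*for some $C_0\ge1$ is $Q$-Donsker.*

(ii) *There is no $Q$-Donsker class of sets $\{A':A\in\mathscr C\}$, on any probability space, for which $E(G_Q(A')-G_Q(B'))^2$ is bounded above and below by positive multiples of $E(G_P(A)-G_P(B))^2$.*

PROOF. The class is pregaussian by fact 1 of Section 2(a). For (i), take $\eta=1/(4\gamma^2)$ and apply Theorem 4.1 with $\kappa=C_0n^{\gamma\eta}$. This gives $n^{1/2}E\|Q_n-Q\|_{\mathscr F}\to\infty$, and fact 3 applies.

For (ii), let $X$ take values in $\{-1,0,1\}$. Comparison with an independent copy of $X$ shows that

$$\tfrac12\operatorname{Var}X\le E|X-EX|\le2\operatorname{Var}X.$$

Since our sets lie in $[0,\frac12]$, we also have $\frac12d(A,B)\le\operatorname{Var}_P(1_A-1_B)\le d(A,B)$. So the functions $1_{A'}-Q(A')$ would form a Donsker copy of $\mathscr C$. □

If only the failure of the CLT is wanted, the entropy can be smaller than every power of $1/r$.

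**4.3. THEOREM.** *There is a countable class of sets with no Donsker copy such that $\ln N(r,\mathscr C)\le\exp(C(\ln(1/r))^{1/2})$ for small $r$.*

PROOF. Use $\emptyset$ and, for each large $j$, one piece with

$$K=L=2^j,\qquad n=2^{4j^2},\qquad\tau=e^{-M},\qquad q=2^{-j^2}.$$

For a $\kappa$-copy and $2^j\ge\kappa^2$, Theorem 3.1 gives $n^{1/2}E\|Q_n-Q\|_{\mathscr F}\ge\kappa^{-1}2^{j^2-22j}$, which is unbounded.

A piece not within $r$ of $\emptyset$ has $j\le C(\ln(1/r))^{1/2}$. If $r/q\ge2^{-L/2}$, its entropy is at most $2^{18j}$. Otherwise $j\le C\ln\ln(1/r)$, and by Lemma 2.4 its entropy is at most $CnK^{16}\ln(1/r)\le\exp(C(\ln\ln(1/r))^2)$. □

## 5. Copies which satisfy the limit theorems.

A countable class of sets satisfying the uniform law of large numbers is totally bounded (see the proof of Corollary 8.8 in Giné and Zinn, 1984). We show that, up to an arbitrarily small distortion, this is the only restriction on its distances. In this section constants may depend on the class.

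**5.1. THEOREM.** *Let $\mathscr C$ be a countable class of sets and let $\kappa>1$.*

(i) *If $(\mathscr C,d)$ is totally bounded, it has a $\kappa$-copy by sets $\mathscr C'$ with $N_I(r,\mathscr C')<\infty$ for all $r>0$. This copy satisfies the uniform law of large numbers.*

(ii) *If $\ln N(r,\mathscr C)=O(\ln^p(1/r))$ for some $1\le p<2$, it has a $\kappa$-copy by sets $\mathscr C'$ with $\ln N_I(r,\mathscr C')=O(\ln^p(1/r))$. This copy is Donsker.*

The idea is to replace each set by a prediction of it, and to store the errors in a new space of small mass. The storage uses random parities, a known device; compare Kushilevitz, Ostrovsky and Rabani (2000).

**5.2. LEMMA.** *Let $A_t$ be sets in a finite measure space $(S,\mu)$, and let $d(s,t)=\mu(A_s\Delta A_t)$. Let $\sigma_t:S\to\{0,1,*\}$ be measurable, and put $N_t=\{\sigma_t=1-1_{A_t}\}$. Suppose that $R>0$, $0<\delta<\frac12$ and, for all $s,t$,*

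$$\mu(N_t)\le R\delta,\qquad\mu(N_s\cap\{\sigma_s\ne\sigma_t\})\le\delta\,d(s,t).\tag{5.1}$$

*Then there exist a measure space $S'$ of mass $R$, disjoint from $S$, and sets $H_t\subset S'$, such that the distances between the sets $(A_t\Delta N_t)\cup H_t$ lie between $(1-2\delta)d$ and $(1+4\delta)d$.*

PROOF. Let $d_1$ be the distance between $A_s\Delta N_s$ and $A_t\Delta N_t$, and let $d_2=\mu(N_s\Delta N_t)$. Clearly $d\le d_1+d_2$. The integrands of the two sides agree where $\sigma_s=\sigma_t$, and also outside $N_s\cup N_t$. Elsewhere they differ by at most 2. So $d_1+d_2\le(1+4\delta)d$.

Let $S'$ carry $R$ times the law of a Poisson process on $S$ with intensity $\mu/R$. Let $H_t$ be the event that $N_t$ contains an odd number of points. Then $H_s\Delta H_t$ has measure $\frac R2(1-e^{-2d_2/R})$. This lies between $(1-2\delta)d_2$ and $d_2$, because $d_2\le2R\delta$. □

PROOF OF THEOREM 5.1. Write $\mathscr C=\{A_t:t\in T\}$, with distance $d_0$. Since $T$ is countable we may ignore null sets. We modify the class in stages $j=1,2,\dots$, using $\lambda=\lambda_j=4^j\lambda_0$ with $\lambda_0$ large.

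At the start of a stage we have sets $A_t$ in a finite measure space, with distance $d$ satisfying $d_0/2\le d\le2d_0$. Multiply this space by a probability space carrying independent variables $\Lambda$ and $\beta$, where $\Lambda$ is uniform on $[\lambda,2\lambda]$ and $\ln\beta$ is uniform on $[5\lambda,10\lambda]$. Call the product measure $\mu$. We shall choose $[0,1]$-valued functions $g_t$, not depending on $\Lambda$, with

$$\int|1_{A_t}-g_t|\,d\mu\le e^{-4\lambda}.\tag{5.2}$$

Put $\sigma_t=0$ if $g_t<e^{-\Lambda}$, $\sigma_t=1$ if $1-g_t<e^{-\Lambda}$, and $\sigma_t=*$ otherwise. Then $N_t\subset\{|1_{A_t}-g_t|\ge\frac12\}$, so $\mu(N_t)\le2e^{-4\lambda}$. Also

$$\mu\{\min(g_t,1-g_t)\ge e^{-3\lambda}\}\le e^{-\lambda}.\tag{5.3}$$

We shall verify the second condition of (5.1) with $\delta=1/\lambda$ in case (i), and with $\delta=C\lambda^{p-2}$ in case (ii). The stage ends with an application of Lemma 5.2 with $R=e^{-\lambda}$, which adds a space $S_j'$. Outside $S_j'$, the indicator of the new $A_t$ equals $\sigma_t$ where $\sigma_t\ne*$, and is unchanged elsewhere.

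All the stages can be realized on the disjoint union of $S,S_1',S_2',\dots$, multiplied by the space of all the auxiliary variables. Stage $j$ changes each set by measure at most $2e^{-\lambda_j}$, so the sets converge almost everywhere. As $\lambda_0\to\infty$, the total mass tends to 1 and the sum of the $\delta$'s tends to 0. So the bounds $d_0/2\le d\le2d_0$ persist, and after normalizing the measure the limit is a $\kappa$-copy.

*Case* (i). Let $\mathscr A$ be a finite algebra containing an $e^{-4\lambda}/2$-net of the current class and the end sets of all brackets constructed at earlier stages. Let $g_t$ be the conditional expectation of $1_{A_t}$ given $\mathscr A$. Then (5.2) holds. Integrating first in $\Lambda$,

$$\mu\big(A_s\cap\{g_s<e^{-\Lambda}\le g_t\}\big)\le\frac1\lambda\int_{\{g_s>0\}}g_s\ln_+\frac{g_t}{g_s}\,d\mu\le\frac1\lambda\int(g_t-g_s)_+\,d\mu.$$

Add the same bound for the complements and use $\int|g_s-g_t|d\mu\le d(s,t)$. This proves (5.1).

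The new $A_t$ lies between $\{1-g_t<e^{-3\lambda}\}$ and $\{g_t\ge e^{-3\lambda}\}\cup S_j'$. There are finitely many such brackets, and by (5.3) their widths are at most $2e^{-\lambda}$. If an earlier bracket $B\subset B'$ contained the old $A_t$, then $g_t=1$ on $B$ and $g_t=0$ off $B'$. That bracket therefore contains the new $A_t$ once $S_j'$ is added to $B'$. So the limit class is covered by finitely many brackets of width $3e^{-\lambda_j}$, for every $j$.

*Case* (ii). Let $T_0$ be an $e^{-10\lambda}$-net for $d$, with $H:=1+\ln\#T_0\le C\lambda^p$. Define

$$Z_t(\beta)=\sum_{u\in T_0}e^{-\beta d(t,u)},\qquad\nu_t(u)=\frac{e^{-\beta d(t,u)}}{Z_t(\beta)},\qquad g_t=\sum_{u\in T_0}\nu_t(u)1_{A_u}.$$

For fixed $\beta$, the integral of $|1_{A_t}-g_t|$ is $\sum_u\nu_t(u)d(t,u)=-(\ln Z_t)'(\beta)$. Since $e^{-1}\le Z_t\le\#T_0$ and $\beta$ has density $1/(5\lambda\beta)$,

$$\int\beta\,|1_{A_t}-g_t|\,d\mu\le H/(5\lambda).\tag{5.4}$$

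As $\beta\ge e^{5\lambda}$, this implies (5.2).

Next, $\nu_s\le e^{2\beta d(s,t)}\nu_t$ for all $s,t$, and the same inequality holds for $g$ and for $1-g$. So, given everything but $\Lambda$, the probability that $\sigma_s\ne\sigma_t$ is at most $4\beta d(s,t)/\lambda$. By (5.4),

$$\mu(N_s\cap\{\sigma_s\ne\sigma_t\})\le\frac{8H}{5\lambda^2}\,d(s,t)\le C\lambda^{p-2}d(s,t).$$

This proves (5.1).

It remains to find brackets. If $d_0(s,t)\le e^{-11\lambda}$, then $2\beta d(s,t)\le\lambda$. So outside the set in (5.3), all these $\sigma_s$ take the same value, 0 or 1. After stage $j$, the sets with indices in this ball about $t$ therefore coincide outside one set of measure at most $2e^{-\lambda_j}$.

At any stage, the points $u$ with $d_0(s,u)>e^{-4\lambda}$ have total $\nu_s$-weight at most $\exp(H-e^\lambda/2)<\frac12$. A value $\sigma_s\ne*$ is shared by indicators $1_{A_u}$ of total weight more than $\frac12$. Hence at each point of the old space, the new $1_{A_s}$ agrees with some old $1_{A_u}$ with $d_0(s,u)\le e^{-4\lambda}$.

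Now $e^{-12\lambda_j}+\sum_{i>j}e^{-4\lambda_i}\le e^{-11\lambda_j}$, and the spaces $S_i'$, $i>j$, have total mass at most $e^{-\lambda_j}$. So the limit sets with $d_0(s,t)\le e^{-12\lambda_j}$ coincide outside one set of measure at most $3e^{-\lambda_j}$. Thus

$$N_I(3e^{-\lambda_j},\mathscr C')\le N(e^{-12\lambda_j},\mathscr C),$$

and the entropy bound follows because $\lambda_{j+1}=4\lambda_j$.

In both cases the limit theorems follow from the facts in Section 2(a). □

Finally we show that Corollary 4.2(i) cannot extend to all Hölder exponents. We use the random partitions of Calinescu, Karloff and Rabani (2005).

**5.3. PROPOSITION.** *Let $\mathscr C$ be a countable class of sets with $\ln N(r,\mathscr C)=O(r^{-a})$, where $a>0$ and $a(1+a)<1$. Then there is a $Q$-Donsker class of sets $\{A':A\in\mathscr C\}$ with*

$$d(A,B)/8\le Q(A'\Delta B')\le C\,d(A,B)^{1/(1+a)}.$$

PROOF. For $j\ge0$ let $\mathscr C_j$ be a $2^{-j-2}$-net of least cardinality. A point of the new space consists of an integer $j$, chosen with probability $2^{-j-1}$, and, given $j$, of three independent objects: a radius $R$ uniform on $[2^{-j-2},2^{-j-1}]$, a uniform ordering of $\mathscr C_j$, and independent fair bits indexed by $\mathscr C_j$. Assign to $A$ the first net point within distance $R$ of it, and let $A'$ be the event that the bit of this point is 1.

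If $d(A,B)>2^{-j}$, then $A$ and $B$ receive different net points. This gives the lower bound.

Fix $A$ and $j$, and list $\mathscr C_j$ as $B_1,B_2,\dots$ by increasing distance from $A$. Suppose the assignment is not constant on the ball of radius $r$ about $A$. Let $B_l$ be the first point, in the random order, within $R+r$ of $A$. Then $|d(A,B_l)-R|\le r$, and $B_l$ precedes $B_1,\dots,B_{l-1}$. The probability that this happens for some $l$ is at most

$$\sum_{l\le\#\mathscr C_j}\frac{8r2^j}{l}\le Cr2^{(1+a)j}.$$

So the sets $B'$ with $d(A,B)\le r$ coincide outside one set of measure at most

$$\sum_j2^{-j}\min\big(1,Cr2^{(1+a)j}\big)\le Cr^{1/(1+a)}.$$

This gives the upper bound. It also gives $\ln N_I(r)=O(r^{-a(1+a)})$ for the new class, which is therefore Donsker. □

**5.4. REMARK.** We have not determined the largest entropy which guarantees a Donsker copy. Theorems 5.1 and 4.3 place it between $\ln^p(1/r)$, $p<2$, and $\exp(C(\ln(1/r))^{1/2})$. The exponents $\gamma$ and $\eta$ of Section 4 have not been optimized.
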